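# How Far the Norm Constant Can Be Lowered in Stochastic Non-Convex Optimization with Constrained and Free Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Frank-Wolfe steepest descent method of Grigas, Lobos and Vermeersch reaches modified Frank-Wolfe gap $\varepsilon$ with $O(\kappa^2L\Delta\sigma^2/\varepsilon^4)$ samples, where $\kappa$ compares the working norm with the Euclidean norm. We study how far any algorithm can lower the factor $\kappa^2$ when $\varepsilon$ is small. In our model, $d$ variables carry an arbitrary norm, have bounded stochastic gradients, and are coupled to arbitrarily many free Euclidean variables. A standard argument lowers $\kappa$ to the type-2 constant $\tau$ of the dual norm.

We show that one can go further when the $d$ variables are free. For each $a\in(0,1/4]$ and each $d$ that is a power of two, we construct a norm with $\tau^2\ge d^a$ in which the factor $O(d^{4a^2}+\log d)$ suffices. The order $a^2$ of the exponent is best possible: every norm with $\tau^2\ge d^a$ requires a factor $\Omega(d^{a^2/6})$. In contrast, on a ball of a suitable radius of order $\varepsilon/L$, the factor $\tau^2$ is optimal in every norm. For $\ell_p$ and Schatten norms it is optimal at all radii above a constant multiple of $\varepsilon/L$. In particular, the optimal factor on such $\ell_1$ balls is $\Theta(\log d)$, whereas $\kappa^2=d$.

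## 1 Introduction

Frank-Wolfe and steepest descent methods can be analyzed in any norm, and with exact gradients their non-convex guarantees have the same form in all of them. With stochastic gradients the norm matters, because averaging reduces noise more slowly in some norms than in others. We study this effect for the problem

$$
\min_{x\in S,\ y\in\mathbb R^q}\ F(x,y):=\mathbb E_{z\sim\mathcal D}[f(x,y,z)], \tag{1}
$$

where $S$ is a ball of radius $\delta\in(0,\infty]$ in an arbitrary norm on $\mathbb R^d$, and $y$ carries the Euclidean norm.

Grigas, Lobos and Vermeersch [1] treat such problems with Frank-Wolfe steps in the constrained variables and steepest descent steps in the free variables. Their Theorems 2.1 and 3.1 give the Euclidean sample complexity $L\Delta\sigma^2/\varepsilon^4$ multiplied by $\kappa^2$, where $\kappa$ is a norm equivalence constant. This factor enters only through the error of a mini-batch gradient, so $\kappa$ can be replaced by the type-2 constant $\tau$ of the dual norm. One might expect $\tau^2$ to be the final answer, since each of $L\Delta/\varepsilon^2$ steps seems to need an accurate gradient.

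In Section 2 we show that this depends on the constraint. For small $\varepsilon$, and with bounded stochastic gradients in $x$, the optimal factor behaves as follows. Here $C_0$ and $C_1$ are universal constants.

| Norm on $\mathbb R^d$ | Radius $\delta$ | Optimal factor |
|---|---|---|
| an explicit norm with $\tau^2\ge d^a$, $a\le 1/4$ | $\infty$ | $O(d^{4a^2}+\log d)$ |
| every norm with $\tau^2\ge d^a$ | $C_1\varepsilon/L\le\delta\le\infty$ | $\Omega(d^{a^2/6})$ |
| every norm | $C_0\varepsilon/L$ | $\Theta(\tau^2)$ |
| $\ell_p$ and Schatten norms | $C_1\varepsilon/L\le\delta\le\infty$ | $\Theta(\tau^2)$ |

The first two rows are our main result. On free variables the type constant can be beaten by a power of the dimension, and the best possible improvement squares the exponent, up to a constant factor. The lower bounds hold for all randomized algorithms. They keep $d$ fixed and take $q$ large, so they rely on the mixed structure of (1). Section 3 extends them to products of balls.

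In Euclidean space the rate $\varepsilon^{-4}$ is optimal by Arjevani et al. [2], who build on the chain construction of Carmon et al. [3]. Buzaglo and Kornowski [4] prove the corresponding bound for the Frank-Wolfe gap and zero-respecting algorithms. For general norms, upper bounds are known in terms of the regularity constant of [5], see [6], and in terms of a martingale type constant [7]. Both resulting factors are at least $\tau^2$.

The closest lower bounds are those of Zhang and Lin [7] and Hübler, Pethick and Sra [8], who show that the dimension factor is necessary for the spectral norm. See also [9] for sign methods. The spectral case of our last row is therefore a variant of a known result. We are not aware of an earlier lower bound for this oracle model that captures the dependence on an arbitrary norm, or of a method that beats the type constant. Our lower bounds borrow the rarely revealed chain coordinate from [2]. One of our two gates hides random signs behind a saturating function, as in [7], where that device is credited to Jin (2026). Ideas from Banach space theory are credited where they are used.

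**Illustrative application: per-node $\ell_1$ constraints.** The sparse network model of [1] constrains the $d$ incoming weights of each node to an $\ell_1$ ball. With the $\ell_1$ norm on each block, the guarantee in [1] has $\kappa^2=d$. Theorem 3.1 shows that, for fixed radii and small $\varepsilon$, the optimal factor on this feasible region is $\Theta(\log d)$, whatever the number of nodes. In-face steps, momentum and other modifications cannot remove the logarithm. This is a statement about the problem class, and our hard instances are not network losses.

## 2 Computational guarantees and lower bounds in a general norm

**Notation.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$, $d\ge2$, with dual norm $\|\cdot\|_*$. On pairs we use $\|(x,y)\|^2:=\|x\|^2+\|y\|_2^2$ and its dual. Let $S=S_\delta:=\{x:\|x\|\le\delta\}$, with $S_\infty=\mathbb R^d$. Unless stated otherwise, $s_1,s_2,\dots$ are independent uniform signs. The letters $c,C$ denote positive universal constants that may change from line to line. Numbered constants are universal and fixed.

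**Assumptions.** The function $f(\cdot,\cdot,z)$ is differentiable, $\mathbb E\nabla f=\nabla F$, and $F(0,0)-\inf F\le\Delta$. As in [1], the following hold on $S\times\mathbb R^q$.

- (A1) $\nabla F$ is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.
- (A2) $\|\nabla_xf(x,y,z)\|_*\le L_f$ for all $z$.
- (A3) $\mathbb E\|\nabla f(x,y,z)-\nabla F(x,y)\|_*^2\le\sigma^2$.

Throughout, $L_f\ge\sigma$ and, for a sufficiently small $c$,

$$
\varepsilon\le c\min\{\sqrt{L\Delta},\ \sigma/\sqrt d\}. \tag{2}
$$

**Modified Frank-Wolfe gap.** For $g\in\mathbb R^d$ and $x\in S$, let

$$
\operatorname{gap}(g,x):=\tfrac12\|g\|_*+\frac{g^Tx}{2\delta},\qquad G(x,y):=\operatorname{gap}(\nabla_xF(x,y),x)+\|\nabla_yF(x,y)\|_2 .
$$

For finite $\delta$ we have $\operatorname{gap}(g,x)=\max_{x'\in S}g^T(x-x')/\operatorname{diam}(S)$. Thus $G$ is the modified gap of [1] with $\bar C=2L\operatorname{diam}(S)^2$. Their assumption (A4) permits this value when $\delta\ge L_f/(4L)$, and we keep the same normalization at smaller radii. For $\delta=\infty$ the term $g^Tx/(2\delta)$ is zero, and $G$ is within a factor of two of $\|\nabla F\|_*$.

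**Definition 2.1.** A *query* at a feasible point $(x,y)$ returns $f(x,y,z)$ and $\nabla f(x,y,z)$ for a fresh $z\sim\mathcal D$. The complexity $\mathcal N_\delta(\varepsilon)$ is the least number of queries with which, for every $q$, some randomized algorithm returns a feasible point with $G\le\varepsilon$ with probability at least $1/2$ on every instance. We write $\mathcal E:=L\Delta\sigma^2/\varepsilon^4$ for the Euclidean rate.

**The type constant.** Define

$$
\tau_k:=\max_{\|v_1\|_*,\dots,\|v_k\|_*\le1}\frac1{\sqrt k}\,\mathbb E\Big\|\sum_{j=1}^ks_jv_j\Big\|_*,\qquad \tau:=\tau_d .
$$

Then $\tau\le\min\{\kappa,\sqrt d\}$. The next lemma collects known facts. They show that $\tau$ is the type-2 constant of the dual norm, up to a universal factor. All proofs are in the supplementary materials.

**Lemma 2.1.**

1. *For all $v_1,\dots,v_k$, it holds that $\mathbb E\|\sum_js_jv_j\|_*^2\le16\tau_k^2\sum_j\|v_j\|_*^2$.*
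2. *If $j\le k$, then $\tau_j\le4\tau_k$. Moreover, $1/4\le\tau_k\le C\tau$ for all $k$.*
3. *The mean $\bar\xi$ of $b$ independent copies of a centered vector $\xi$ satisfies $\mathbb E\|\bar\xi\|_*^2\le C\tau^2\,\mathbb E\|\xi\|_*^2/b$.*

Inserting this lemma into the analysis of [1] gives our baseline.

**Proposition 2.1.** *Under (A1), (A3) and (2), if $\varepsilon/L\le\delta\le\infty$, then $\mathcal N_\delta(\varepsilon)\le C\tau^2\mathcal E$. The method of [1] attains this bound when its Frank-Wolfe step-size is truncated at one.*

### 2.1 A method that beats the type constant on free variables

Let $d$ be a power of two, and let $W\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so that $W^TW=dI$. For $a\in(0,1/4]$, set $r:=2/(1+a)$ and define the norm through its dual:

$$
\|g\|_*:=\max\{\|g\|_r,\ \|Wg\|_\infty\}. \tag{3}
$$

The coordinate vectors have dual norm one, and their signed sums have dual norm at least $d^{1/r}$. Hence $\tau^2\ge d^{2/r-1}=d^a$.

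The first term in (3) makes mini-batch gradients inaccurate. The second puts the rows of $W$ in the primal unit ball, which forces the Hessian of every $L$-smooth function to have *Frobenius* norm at most $L$. A small random step spread over many directions is then almost harmless.

Algorithm 1 uses this as follows. Outside the leading eigenspace of the noise it takes cheap Euclidean gradient steps. When these steps stop making progress, only a low-dimensional part of the gradient remains to be estimated in $\ell_r$, and a steepest descent step becomes affordable. The parameters are

$$
\gamma:=d^{4a^2}+\log d,\quad k:=\lceil d^{4a}\rceil,\quad \pi:=\frac1{24d^a},\quad n:=\Big\lceil\frac{C\gamma\sigma^2}{\varepsilon^2}\Big\rceil,\quad m:=\lceil\pi n\rceil,\quad K:=\Big\lceil\frac{200L\Delta}{\pi\varepsilon^2}\Big\rceil .
$$

> **Algorithm 1: Steepest descent interleaved with projected Euclidean steps**
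>
> **Initialize** at $(x,y)=(0,0)$. **At each of $K$ iterations:**
>
> 1. Draw $m$ independent pairs $(g,g')$ of stochastic $x$-gradients. Let $\hat\Sigma$ be the empirical second moment matrix of the vectors $(g-g')/\sqrt2$. Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $\hat\Sigma$, and let $\Pi^\perp:=I-\Pi$.
> 2. With probability $1-\pi$, do a **Euclidean step**. Average $m$ fresh $x$-gradients to get $\hat g$, draw $Z\sim N(0,I_d)$, and set $x\leftarrow x-L^{-1}(\Pi^\perp\hat g-2L_fm^{-2/3}Z)$.
> 3. Otherwise, do a **steepest descent step**. Average $n$ fresh gradients to get $(\hat g,\hat h)$, and compute
> $$\tilde g\leftarrow\arg\min_g\ \max\{\|g-\Pi\hat g\|_r,\ \|W(g-\hat g)\|_\infty\}.$$
> Add to $(x,y)$ a minimizer of $v\mapsto(\tilde g,\hat h)^Tv+L\|v\|^2$.
>
> **Output** the starting point of an iteration chosen uniformly at random.

**Theorem 2.1.** *Consider the norm (3), for which $\tau^2\ge d^a$. Under (A1)–(A3) and (2), if also $\varepsilon\le c\,\sigma^4/(L_f^3d^4)$, then*

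$$
\mathcal N_\infty(\varepsilon)\le C\,(d^{4a^2}+\log d)\,\mathcal E .
$$

For $a=1/8$ the factor is $O(d^{1/16})$, while $\tau^2\ge d^{1/8}$. For $a=(\log d)^{-1/2}$ and large $d$ it is $O(\log d)$, while $\tau^2\ge e^{\sqrt{\log d}}$. Thus no fixed positive power of $\tau$ is a lower bound in all norms. The theorem uses (A2) on free variables, which [1] does not assume, but $L_f$ affects only the range of $\varepsilon$.

### 2.2 Lower bounds

**Theorem 2.2.** *There are universal constants $C_1\ge C_0\ge1$ such that the following hold under (A1)–(A3) and (2).*

1. *For every norm with $\tau^2\ge d^a$, where $a\in(0,1]$, and every $\delta\in[C_1\varepsilon/L,\infty]$,*
$$\mathcal N_\delta(\varepsilon)\ge c\,d^{a^2/6}\,\mathcal E .$$
2. *For every norm and $\delta=C_0\varepsilon/L$,*
$$c\,\tau^2\mathcal E\le\mathcal N_\delta(\varepsilon)\le C\tau^2\mathcal E .$$
3. *Let $1\le p\le\infty$ and $n\ge2$. For the $\ell_p$ norm on $\mathbb R^n$ or the Schatten-$p$ norm on $\mathbb R^{n\times n}$, and every $\delta\in[C_1\varepsilon/L,\infty]$, both $\mathcal N_\delta(\varepsilon)/\mathcal E$ and $\tau^2$ are within universal factors of*
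$$\min\Big\{\frac p{p-1},\ \log n\Big\}\ \text{ if }p\le2,\qquad n^{1-2/p}\ \text{ if }p\ge2 .$$

Part 1 shows that the exponent in Theorem 2.1 is optimal up to a constant factor. Theorem 2.1 shows in turn that part 2 does not extend to $\delta=\infty$. All hard instances satisfy (A2) with $L_f=\sigma$, so these comparisons take place within one noise model.

We do not determine the best constant in front of $a^2$. We also do not know whether Theorem 2.1 holds without (A2), or on large finite balls.

## 3 Block coordinate extension

Now let $x=(x^{(1)},\dots,x^{(N)})$ and $S=S_{\delta_1}\times\dots\times S_{\delta_N}$, with finite radii and the same norm on each block $\mathbb R^d$. Following [1], we use $\|x\|^2=\sum_i\|x^{(i)}\|^2$. Then $\operatorname{diam}(S)=2\delta$, where $\delta:=(\sum_i\delta_i^2)^{1/2}$. We again divide the Frank-Wolfe gap by the diameter.

**Theorem 3.1.** *Proposition 2.1 and Theorem 2.2 hold for this product set, with the same assumptions and this value of $\delta$. Here $d$ and $\tau$ refer to a single block, and the constants do not depend on $N$.*

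---

# Supplementary Materials

## A Proofs in Section 2

We use three published facts.

- **(F1)** In every normed space, $\mathbb E\|\sum s_jv_j\|^2\le2(\mathbb E\|\sum s_jv_j\|)^2$ [10].
- **(F2)** In a $d$-dimensional normed space, if $\mathbb E\|\sum s_jv_j\|^2\le A\sum\|v_j\|^2$ for all families of $d$ vectors, then the same holds for all finite families with $CA$ in place of $A$ [11].
- **(F3)** For $2\le p'\le\infty$ and $n\ge2$, independent centered vectors in $\ell_{p'}^n$, or $n\times n$ matrices in the Schatten-$p'$ norm, satisfy $\mathbb E\|\sum\xi_j\|^2\le C\min\{p',\log n\}\sum\mathbb E\|\xi_j\|^2$ [5].

Call a random vector *sign-invariant* if changing the sign of any one coordinate preserves its law. For such a vector $Z$, Jensen's inequality and the contraction principle give

$$
\mathbb E\Big\|\sum_jZ_jv_j\Big\|_*\ge\min_j\mathbb E|Z_j|\cdot\mathbb E\Big\|\sum_js_jv_j\Big\|_* . \tag{4}
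$$

### A.1 Proof of Lemma 2.1

Part 1 is the classical reduction to vectors of equal norm, due to Pisier. Normalize so that $\sum_j\|v_j\|_*^2=k$, discard zero vectors, and let $m_j:=\lceil\|v_j\|_*^2\rceil$. Let $Z_j$ be a sum of $m_j$ independent signs divided by $\sqrt{m_j}$. By (F1), $\mathbb E|Z_j|\ge1/\sqrt2$. The sum $\sum_jZ_jv_j$ is a signed sum of at most $2k$ vectors in the dual unit ball, so its expected norm is at most $2\tau_k\sqrt k$. Now apply (4) and (F1).

Padding with zeros in part 1 gives $\tau_j\le4\tau_k$, and $\tau_1=1$ gives $\tau_k\ge1/4$. Part 1 with $k=d$ and (F2) give $\tau_k\le C\tau$. Part 3 follows from parts 1 and 2 by symmetrization. ∎

### A.2 Proof of Proposition 2.1

Write $w=(x,y)$, and let $\nabla F(w)+e$ be any gradient estimate. As in [1], smoothness and Young's inequality give, for every feasible step $v$,

$$
F(w+v)\le F(w)+(\nabla F(w)+e)^Tv+L\|v\|^2+\frac{\|e\|_*^2}{2L}. \tag{5}
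$$

Let $(\hat g,\hat h)$ be a mean of $b$ stochastic gradients, so that $\mathbb E\|e\|_*^2\le C\tau^2\sigma^2/b$.

Suppose first that $\delta<\infty$. Let $D:=2\delta$ and $\hat G:=\operatorname{gap}(\hat g,x)$. Take the Frank-Wolfe step with step-size $\min\{1,\hat G/(2LD)\}$, and the step $-\hat h/(2L)$ in $y$. By (5),

$$
4L(F(w)-F(w+v))\ge\min\{\hat G,2LD\}^2+\|\hat h\|_2^2-2\|e\|_*^2 .
$$

Since $G(w)\le\hat G+\|\hat h\|_2+\sqrt2\|e\|_*$, it follows that

$$
\min\{G(w),2LD\}^2\le12L(F(w)-F(w+v))+12\|e\|_*^2 .
$$

For $\delta=\infty$, the steepest descent step in $x$ gives both inequalities with $D=\infty$.

Average over $\lceil48L\Delta/\varepsilon^2\rceil$ iterations with $b=\lceil C\tau^2\sigma^2/\varepsilon^2\rceil$. A uniformly random iterate then has $\mathbb E\min\{G,2LD\}^2\le\varepsilon^2/2$. Since $2LD>\varepsilon$, Markov's inequality finishes the proof. ∎

## B Proofs in Section 2.1

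In this section the norm is (3). Dividing $f$ by $L$, we assume $L=1$. We use

$$
\|g\|_2\le\|g\|_r\le\|g\|_*,\qquad\|g\|_r^2\le d^a\|g\|_2^2,\qquad\|x\|\le\|x\|_2 .
$$

### B.1 Useful lemmas

The first lemma bounds the cost of noise by the Frobenius norm of its covariance, where the Euclidean analysis has the trace. Its proof uses Lindeberg's method.

**Lemma B.1.** *Let $\Phi:\mathbb R^d\to\mathbb R$ have a gradient that is 1-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. Let $\xi_1,\dots,\xi_m$ be i.i.d. and centered, with covariance $\Sigma$, mean $\bar\xi$, and $\|\xi_i\|_2\le M$. Let $Z\sim N(0,I_d)$ be independent of them, and let $\varrho:=Mm^{-2/3}$. Then*

$$
\mathbb E\,\Phi(x+\bar\xi+\varrho Z)\le\Phi(x)+\frac{\|\Sigma\|_F}{2m}+M^2m^{-4/3}.
$$

*Proof.* For $t>0$, the function $\Phi_t(x):=\mathbb E\,\Phi(x+tZ)$ is smooth and has a 1-Lipschitz gradient. Let $H$ be its Hessian at any point. Each row of $W$ has primal norm at most one, so every entry of $WHW^T$ lies in $[-1,1]$. Since $W/\sqrt d$ is orthogonal,

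$$
\|H\|_F=\tfrac1d\|WHW^T\|_F\le1,\qquad\operatorname{tr}H=\tfrac1d\operatorname{tr}(WHW^T)\le1 .
$$

The heat equation $\partial_t\Phi_t=t\operatorname{tr}\nabla^2\Phi_t$ now gives $\Phi_\varrho\le\Phi+\varrho^2/2$.

The Hessian of $\Phi$ exists almost everywhere, and Gaussian integration by parts gives

$$
|D^3\Phi_\varrho(x)[v,v,v]|=\varrho^{-1}\big|\mathbb E[(Z^Tv)\,v^T\nabla^2\Phi(x+\varrho Z)v]\big|\le\|v\|_2^3/\varrho .
$$

Add the vectors $\xi_i/m$ to $x$ one at a time. By Taylor's theorem, each increases the expectation of $\Phi_\varrho$ by at most $\|\Sigma\|_F/(2m^2)+M^3/(6m^3\varrho)$. Summing these increments and adding $\varrho^2/2$ proves the claim. ∎

For a positive semidefinite matrix $\Sigma$, let $\mathcal V(\Sigma):=(\sum_j\Sigma_{jj}^{r/2})^{2/r}$. Minkowski's inequality in $L_{2/r}$ gives, for every random vector $\xi$,

$$
\mathbb E\|\xi\|_r^2\le\mathcal V(\mathbb E\,\xi\xi^T). \tag{6}
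$$

The next lemma is in the spirit of Lewis's estimates for subspaces of $L_r$ [12].

**Lemma B.2.** *Let $\mathbb E\|\xi\|_r^2\le\sigma^2$ and $\Sigma:=\mathbb E\,\xi\xi^T$. Let $\Pi$ project onto $k$ leading eigenvectors of $\Sigma$. Then*

$$
\|\Pi^\perp\Sigma\Pi^\perp\|_F\le\sigma^2/\sqrt k,\qquad\mathcal V(\Pi\Sigma\Pi)\le k^a\sigma^2 .
$$

*Proof.* We have $\operatorname{tr}\Sigma\le\sigma^2$, so each remaining eigenvalue is at most $\sigma^2/k$. This gives the first bound.

For the second, assume $\Sigma\ne0$. Let $(\lambda_l,o_l)$ be those of the $k$ leading eigenpairs with $\lambda_l>0$, and set $\phi_l:=o_l^T\xi/\sqrt{\lambda_l}$. Then $\mathbb E\,\phi\phi^T=I$ and $\Pi\Sigma\Pi=BB^T$, where $B:=\mathbb E\,\xi\phi^T$.

The Euclidean norm of row $j$ of $B$ equals $\mathbb E[\xi_jY_j]$, where $Y_j$ is the inner product of $\phi$ with a suitable unit vector. Thus $\mathbb EY_j^2=1$ and $|Y_j|\le\|\phi\|_2$. Write $|Y_j|=|Y_j|^{(2-r)/r}|Y_j|^{2(r-1)/r}$. Hölder's inequality gives

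$$
(\Pi\Sigma\Pi)_{jj}^{r/2}\le\mathbb E\big[|\xi_j|^r|Y_j|^{2-r}\big]\le\mathbb E\big[|\xi_j|^r\|\phi\|_2^{2-r}\big].
$$

By Hölder's inequality again, the sum over $j$ is at most

$$
(\mathbb E\|\xi\|_r^2)^{r/2}(\mathbb E\|\phi\|_2^2)^{1-r/2}\le\sigma^rk^{1-r/2}.
$$

Raising this to the power $2/r$ finishes the proof. ∎

### B.2 Proof of Theorem 2.1

Condition on the current iterate. Let $\mu:=\nabla_xF$, let $\Sigma$ be the covariance of $\nabla_xf$, and let $M:=2L_f$. We have $k\le d$, and the condition on $\varepsilon$ ensures $m\ge(dM/\sigma)^6$. Hence

$$
M^2m^{-1/2}\le M^2m^{-1/3}\le\sigma^2/d^2 .
$$

**The projection.** The vectors $(g-g')/\sqrt2$ have second moment matrix $\Sigma$, Euclidean norm at most $M$, and expected squared $\ell_r$ norm at most $2\sigma^2$. In particular,

$$
\mathbb E\|\hat\Sigma-\Sigma\|_F\le M^2/\sqrt m\le\sigma^2/d^2 .
$$

The triangle inequality in $\ell_r$ gives

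$$
\mathcal V(\Pi\Sigma\Pi)\le2\mathcal V(\Pi\hat\Sigma\Pi)+2d^{2/r}\|\hat\Sigma-\Sigma\|_F .
$$

Apply Lemma B.2 to the empirical distribution and take expectations. This yields

$$
\mathbb E\|\Pi^\perp\Sigma\Pi^\perp\|_F\le3\sigma^2/\sqrt k,\qquad\mathbb E\,\mathcal V(\Pi\Sigma\Pi)\le6k^a\sigma^2. \tag{7}
$$

Let $A:=\mathbb E\|\Pi^\perp\mu\|_2^2$.

**Case 1: the Euclidean step.** Since $\|\cdot\|\le\|\cdot\|_2$, smoothness gives

$$
F(x-\Pi^\perp\mu,y)\le F(x,y)-\tfrac12\|\Pi^\perp\mu\|_2^2 .
$$

Given $\Pi$, apply Lemma B.1 at the point $x-\Pi^\perp\mu$ to the vectors $-\Pi^\perp(\nabla_xf-\mu)$. By (7), the expected decrease of $F$ is at least

$$
\frac A2-\frac{3\sigma^2}{m\sqrt k}. \tag{8}
$$

**Case 2: the steepest descent step.** Comparing $\tilde g$ with the candidate $\mu$ in its definition gives

$$
\|\tilde g-\mu\|_*\le2\max\{\|\Pi^\perp\mu\|_r+\|\Pi(\hat g-\mu)\|_r,\ \|W(\hat g-\mu)\|_\infty\}.
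$$

By (6) and (7), $\mathbb E\|\Pi(\hat g-\mu)\|_r^2\le6k^a\sigma^2/n$. By (F3), $\mathbb E\|W(\hat g-\mu)\|_\infty^2\le C\sigma^2\log d/n$. Since $k^a\le2d^{4a^2}$, the error $e:=(\tilde g,\hat h)-\nabla F$ satisfies

$$
\mathbb E\|e\|_*^2\le8d^aA+C\gamma\sigma^2/n .
$$

By (5), the step decreases $F$ by at least

$$
\tfrac14\|\nabla F+e\|_*^2-\tfrac12\|e\|_*^2\ \ge\ \tfrac18\|\nabla F\|_*^2-\tfrac34\|e\|_*^2 .
$$

Its expected decrease is therefore at least

$$
\tfrac18\|\nabla F\|_*^2-6d^aA-C\gamma\sigma^2/n. \tag{9}
$$

**Combining the cases.** Weight (8) by $1-\pi$ and (9) by $\pi$. The coefficient of $A$ is $(1-\pi)/2-1/4\ge0$. Also $\pi m\sqrt k\ge\pi^2nd^{2a}=n/576$. For a large enough constant in the definition of $n$, one iteration thus decreases $F$ in expectation by at least

$$
\pi\Big(\tfrac18\|\nabla F\|_*^2-\frac{C\gamma\sigma^2}n\Big)\ge\pi\Big(\tfrac18\|\nabla F\|_*^2-\frac{\varepsilon^2}{200}\Big).
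$$

Summing over the $K$ iterations shows that the output has $\mathbb E\|\nabla F\|_*^2\le0.08\,\varepsilon^2$. Since $G^2\le\frac54\|\nabla F\|_*^2$, we get $\mathbb P(G>\varepsilon)\le1/10$.

The expected number of queries is at most $K(3m+\pi n)\le C\gamma\mathcal E$. Stopping at four times this bound adds at most $1/4$ to the failure probability. ∎

## C Proofs in Section 2.2

The hard instance is a chain in the $y$ variables. The next coordinate of the chain can be discovered only after an estimation problem in $x$ has been solved. We call this estimation problem a gate. Every link reuses the same $x$ variables with new hidden signs.

### C.1 From gates to lower bounds

Fix $c_0:=1/250$ and $c_1:=c_0/4$.

**Definition C.1.** A *gate* of size $k$ and strength $\rho\in(0,\sqrt k]$ on a ball $S$ consists of $C^1$ functions $\varphi_1,\dots,\varphi_k,P$ and a set $\Omega\subseteq\{\pm1\}^k$ with $|\Omega|\ge2^k/16$. Write $t:=\rho/\sqrt k$, and $u_\theta:=\frac1k\sum_j\theta_j\varphi_j$ for $\theta\in\mathbb R^k$. We require the following on $S$.

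- **(G1)** $\varphi_j(0)=0$, $|\varphi_j|\le2/t$, $\|\nabla\varphi_j\|_*\le1/t$, and $P\ge P(0)=0$.
- **(G2)** For $s\in\Omega$, the quantities $|u_s|$, $\|\nabla u_s\|_*$, $\|\nabla P\|_*$ and the Lipschitz constants of $\nabla u_s$ and $\nabla P$ are at most 6.
- **(G3)** If $s\in\Omega$, $\alpha\in[\frac12,\frac32]$ and $u_s(x)\le\frac14$, then $\operatorname{gap}(\nabla P(x)-\alpha\nabla u_s(x),x)\ge c_1$.
- **(G4)** Every sign-invariant random vector $\theta$ satisfies $\mathbb E\sup_{x\in S}u_\theta(x)\le4(\mathbb E\|\theta\|_2^2/k)^{1/2}$.

**Lemma C.1.** *There is a universal $C_0\ge1$ with the following property. Suppose that $S_{\delta'}$ has a gate of size $k$ and strength $\rho$, and that $\varepsilon\le c\min\{\sqrt{L\Delta},\sigma\rho/\sqrt k\}$. Then $\mathcal N_\delta(\varepsilon)\ge c\rho^2\mathcal E$ for $\delta=\delta'C_0\varepsilon/L$.*

*Proof.* We work on $S_{\delta'}$ with an integer $T\ge1$ and a noise level $\nu\ge1/t\ge1$, and we rescale at the end.

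**Step 1: the objective.** Fix smooth functions on $\mathbb R$ with the following properties.

- The function $\omega$ takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $(-2,2)$.
- The function $\Gamma$ vanishes on $(-\infty,\frac18]$, equals $\frac1{32}$ on $[\frac14,\infty)$, and has $0\le\Gamma'\le\frac12$.
- The function $\psi$ has $\psi(0)=0$ and $-1\le\psi'\le0$. Its derivative is $0$ on $[-\frac12,\frac12]\cup[5,\infty)$ and $-1$ on $(-\infty,-1]\cup[1,4]$.

Let $q=TQ$, with $Q$ chosen later, and split the coordinates of $y$ into $T$ groups of size $Q$. Independently for each $i\le T$, choose a uniform index $I_i$ in group $i$ and a uniform $s^i\in\Omega$. Write $\zeta_i:=y_{I_i}$ and $u_i:=u_{s^i}$. Define

$$
\Theta_i(\zeta):=\omega(\zeta_i)\,\omega\Big(2\sum_{l<i}(4-\zeta_l)_+^2\Big),\qquad V(x,\zeta):=\sum_{i=1}^T\Theta_i(\zeta)\big[u_i(x)+\Gamma(u_i(x))\,\zeta_i\big].
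$$

On the support of $\Theta_i$ we have $|\zeta_i|\le2$ and $\zeta_l\ge3$ for all $l<i$. These supports are therefore at distance at least one from each other, and locally $V$ has at most one nonzero term.

The sum inside $\Theta_i$ has a 2-Lipschitz gradient, whose norm is at most 2 wherever the sum is at most 1. Together with (G2), this bounds $\|\nabla\Theta_i\|_2$, $|V|$, $\|\nabla V\|_*$ and the Lipschitz constant of $\nabla V$ by universal constants. Fix a universal $C_2\ge1+\sup\|\nabla_\zeta V\|_2$. For $R\ge1$, set

$$
H:=C_2\sum_{i=1}^T\psi(\zeta_i)-V,\qquad\chi(y):=\omega\Big(\frac{\|y\|_2}{2R}\Big),\qquad F:=P(x)+\tfrac12(\|y\|_2-R)_+^2+\chi H .
$$

Where $\|y\|_2\le4R$, we have $|H|\le C\sqrt TR$ and $\|\nabla H\|_*\le C\sqrt T$. The first two derivatives of $\chi$ are bounded by $C/R$ and $C/R^2$. Thus $\|\nabla_y(\chi H)\|_2\le C_3\sqrt T$, with $C_3$ independent of $R$.

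Take $R:=(C_3+6)\sqrt T$. By the product rule, $\nabla F$ is $C$-Lipschitz. Moreover $F(0,0)=0$, and $F\ge-CT$ because $\psi\ge-5$.

**Step 2: if $\|y\|_2\ge2R$ or $\zeta_T\le4$, then $G(x,y)\ge c_1$.** Suppose instead that $G(x,y)<c_1$. If $\|y\|_2\ge2R$, then $\|\nabla_yF\|_2\ge R-C_3\sqrt T\ge6$, a contradiction. So $\|y\|_2<2R$, $\zeta_T\le4$, and

$$
\nabla_yF=\nabla_yH+\vartheta y,
$$

where $\vartheta\ge0$, and $\vartheta>0$ only if $\|y\|_2>R$.

We claim that $\zeta_i\,\partial_{\zeta_i}H\ge0$ unless $0<\zeta_i<5$. For $\zeta_i\ge5$ the derivative is zero. For $\zeta_i\le-1$ it is at most $-1$, by the choice of $C_2$. For $\zeta_i\in[-1,0]$ it equals $C_2\psi'(\zeta_i)-\Theta_i\Gamma(u_i)\le0$.

Let $y'$ be $y$ with the hidden coordinates lying in $(0,5)$ set to zero. The claim gives $\vartheta\|y'\|_2\le\|\nabla_yF\|_2<c_1$. If $\vartheta>0$, then $\|y-y'\|_2\le5\sqrt T\le\frac56\|y\|_2$, so $\|y'\|_2\ge\frac12\|y\|_2$ by orthogonality. In all cases $\vartheta\|y\|_2\le2c_1$, and hence

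$$
\|\nabla_\zeta H\|_2\le3c_1<\tfrac1{32}.
$$

No $\zeta_i$ can now lie in $(-\infty,-1]\cup[1,4]$, since $\partial_{\zeta_i}H\le-1$ there. As $\zeta_T\le4$, there is a first index $i$ with $|\zeta_i|<1$, and all earlier hidden coordinates exceed 4. Near this point $\Theta_i\equiv1$, so $\partial_{\zeta_i}H\le-\Gamma(u_i(x))$. It follows that $u_i(x)<\frac14$. Finally,

$$
\nabla_xF=\nabla P-\alpha\nabla u_i,\qquad\alpha=1+\Gamma'(u_i)\zeta_i\in[\tfrac12,\tfrac32],
$$

and (G3) gives $G\ge c_1$, a contradiction.

**Step 3: the samples.** Let $\beta:=1/(t\nu)\le1$ and $\eta:=1/(2\nu^2)\le\frac12$. A sample is $z=(J,B_1,\dots,B_T,U)$. The index $J$ is uniform on $\{1,\dots,k\}$. Given $J$, the $B_i$ are independent signs with means $\beta s^i_J$. The variable $U$ is independent of these and uniform on $[-3,3]$. Let

$$
\iota_U(b):=\frac6\eta\int_0^b\Big(1-\frac{|b'-U|}\eta\Big)_+db' .
$$

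For $|b|\le2$ we have

$$
\mathbb E\,\iota_U(b)=b,\qquad\mathbb E\,\iota_U'(b)=1,\qquad|\iota_U(b)|\le6,\qquad\mathbb E\,\iota_U'(b)^2=8\nu^2 .
$$

If $|U|>2\eta$, then $\iota_U$ vanishes on $[-\eta,\eta]$.

Define $f$ by the formula for $F$, with the $i$-th bracket in $V$ replaced by

$$
\beta^{-1}B_i\,\varphi_J(x)+\Gamma(u_i(x))\,\iota_U(\zeta_i).
$$

Then $f$ is $C^1$, $\mathbb Ef=F$ and $\mathbb E\nabla f=\nabla F$. By (G1), $|\varphi_J|/\beta\le2\nu$ and $\|\nabla\varphi_J\|_*/\beta\le\nu$. Since at most one bracket is active at any point,

$$
\|\nabla_xf\|_*\le C\nu,\qquad\mathbb E\|\nabla f-\nabla F\|_*^2\le C\nu^2 .
$$

**Step 4: an idealized run.** Fix an algorithm that makes at most $n_{\rm tot}$ queries. Let $f^i$ be $f$ with all terms of index greater than $i$ deleted from both sums over links. Let $f^i_0$ be $f^i$ with $\zeta_i$ replaced by zero. Since $\iota_U(0)=0$, the function $f_0^i$ is determined by $(I_l,s^l)_{l<i}$ and $(J,U,B_1,\dots,B_i)$.

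The idealized run has phases $1,\dots,T$. In phase $i$, queries are answered using $f^i_0$ until one has both $u_i(x)\ge\frac18$ and $|U|\le2\eta$. That query is answered using $f^i$ and ends the phase.

Call a query or output in phase $i$ *lucky* if $\|y\|_2\le4R$ and $|\zeta_l|\ge\eta$ for some $l\ge i$. A query that is not lucky receives its true answer, for the following reasons.

- If $\|y\|_2>4R$, then $\chi$ vanishes near the query.
- Otherwise $|\zeta_l|<\eta$ for all $l\ge i$. Near the query, the deleted terms vanish, $\psi(\zeta_i)=0$ and $\omega(\zeta_i)=1$.
- In the latter case, unless the phase ends, $\Gamma(u_i)\iota_U(\zeta_i)$ also vanishes near the query.

So the real and idealized runs agree until the first lucky point.

The points produced in phases $1,\dots,l$ are generated without using $I_l$. A vector of norm at most $4R$ has at most $16R^2/\eta^2$ coordinates of modulus at least $\eta$. The probability of any lucky point is therefore at most $16(n_{\rm tot}+1)TR^2/(\eta^2Q)$. Choose $Q$ so that this is at most $1/8$.

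**Step 5: phases are long.** Let $n_0:=\lfloor c_2\rho^2\nu^2\rfloor$, with $c_2$ chosen below. We show that phase $i$ ends within $n_0$ queries with probability at most $1/8$.

Condition on the algorithm's randomness, on $(I_l,s^l)_{l<i}$, and on the earlier phases. These are independent of $s:=s^i$. Suppose first that $s$ is uniform on all of $\{\pm1\}^k$. Answer $n_0$ queries using $f^i_0$, whether or not the phase ends, and add dummy queries if the algorithm stops. This does not change the run before the phase ends.

Let $\mathcal F_n$ be generated by the variables $(J,U,B_1,\dots,B_i)$ of the first $n$ queries. The $x$-part $x_n$ of the $n$-th query is $\mathcal F_{n-1}$-measurable. Only the pairs $(J,B_i)$ carry information about $s$. Hence the coordinates of $s$ are independent given $\mathcal F_n$, and $\bar s_n:=\mathbb E[s\mid\mathcal F_n]$ is sign-invariant.

Given $s$, the pairs are independent, and each has relative entropy at most $\beta^2$ from the uniform law. Their mutual information with $s$ is thus at most $n_0\beta^2$. Pinsker's inequality in each coordinate gives

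$$
\mathbb E\|\bar s_{n_0}\|_2^2\le2n_0\beta^2\le2c_2k .
$$

The process $M_n:=\sup_xu_{\bar s_n}(x)$ is a nonnegative submartingale. By (G4) and Doob's inequality,

$$
\mathbb P\Big(\max_{n\le n_0}M_n>\tfrac1{16}\Big)\le64\sqrt{2c_2}.
$$

Given $\mathcal F_{n-1}$, the value $u_s(x_n)$ is a sum of $k$ independent terms, each with range at most $4/(kt)$. Its conditional mean is at most $M_{n-1}$. By Hoeffding's inequality,

$$
\mathbb P\big(u_s(x_n)\ge M_{n-1}+\tfrac1{16}\ \big|\ \mathcal F_{n-1}\big)\le e^{-\rho^2/2048}.
$$

The event $|U|\le2\eta$ at query $n$ is independent of $(s,\mathcal F_{n-1})$ and has probability at most $\nu^{-2}$. So the phase ends within $n_0$ queries with probability at most

$$
64\sqrt{2c_2}+c_2\rho^2e^{-\rho^2/2048}\le64\sqrt{2c_2}+2048c_2 .
$$

Choose $c_2$ so that this is at most $1/128$. Conditioning on $s\in\Omega$ multiplies the bound by at most 16, which proves the claim.

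**Step 6: conclusion.** By Markov's inequality, with probability at least $3/4$ at most $T/2$ phases end within $n_0$ queries. Suppose that $n_{\rm tot}\le c_2\rho^2\nu^2T/2$, which is less than $(n_0+1)T/2$. Then, with probability at least $5/8$, the output is produced before phase $T$ ends and no point is lucky. On this event Step 2 gives $G\ge c_1$. By averaging, some fixed choice of the hidden data has the same property.

Finally, replace $f$ by $(2\varepsilon/c_1)\lambda f(x/\lambda,y/\lambda,z)$, where $\lambda:=C_0\varepsilon/L$. This multiplies the radius by $\lambda$, and it multiplies gradients and gaps by $2\varepsilon/c_1$. Take $C_0$ large, $T:=\lfloor cL\Delta/\varepsilon^2\rfloor$ and $\nu:=c\sigma/\varepsilon$. All assumptions then hold, with $L_f=\sigma$. The condition on $\varepsilon$ gives $T\ge1$ and $\nu\ge1/t$. With probability at least $5/8$ the output has $G\ge2\varepsilon$, and $\rho^2\nu^2T\ge c\rho^2\mathcal E$. ∎

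### C.2 Two gates

Given $v_1,\dots,v_k$ in the dual unit ball and $t=\rho/\sqrt k$, write

$$
w_j(x):=\frac{v_j^Tx}t,\qquad\mu_\theta:=\frac1{kt}\sum_j\theta_jv_j,\qquad\text{so that}\qquad\mu_\theta^Tx=\frac1k\sum_j\theta_jw_j(x).
$$

On the unit ball the constraint keeps $x$ small, and linear functions suffice.

**Lemma C.2.** *For every norm, $S_1$ has a gate of size $d$ and strength $\tau$.*

*Proof.* Let $v_1,\dots,v_d$ attain $\tau$, and set $\varphi_j:=w_j$ and $P:=0$. Then $u_\theta(x)=\mu_\theta^Tx$. We have $\mathbb E\|\mu_s\|_*=1$, and $\mathbb E\|\mu_s\|_*^2\le2$ by (F1).

Let $\Omega:=\{s:\frac12\le\|\mu_s\|_*\le6\}$. By the Paley-Zygmund and Markov inequalities, $\Omega$ has probability at least $\frac18-\frac1{18}>\frac1{16}$.

Conditions (G1) and (G2) are immediate. The gap in (G3) equals $\frac\alpha2(\|\mu_s\|_*-u_s(x))\ge\frac1{16}$. Since $\sup_{S_1}u_\theta=\|\mu_\theta\|_*$, condition (G4) follows from Lemma 2.1(1) after conditioning on the moduli $|\theta_j|$. ∎

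On larger balls a smooth penalty has to replace the constraint, and this needs more structure. Call $v_1,\dots,v_k$ in the dual unit ball a *$\rho$-system* if the following hold.

- **(S1)** $\|\sum_j\theta_jv_j\|_*\le\rho\|\theta\|_2$ for all $\theta$.
- **(S2)** $\|\sum_j\theta_jv_j\|_*\ge c_0\rho\sqrt k$ whenever $\|\theta\|_\infty\le2$ and $\|\theta\|_1\ge k/8$.

**Lemma C.3.** *If there is a $\rho$-system of $k$ vectors, then every ball of radius $\delta'\in[6/c_0,\infty]$ has a gate of size $k$ and strength $c_0\rho$.*

*Proof.* Condition (S2) with $\theta=(1,\dots,1)$ gives $c_0\rho\le\sqrt k$. Multiply the vectors and $\rho$ by $c_0$. This preserves (S1) and (S2), and now $t\le1$.

Define $h$ and $h_0$ by $h(0)=h_0(0)=0$ and

$$
h'(b)=\min\{1,(2-|b|)_+\},\qquad h_0'(b)=\operatorname{sgn}(b)(1-h'(b)).
$$

Then $|h|\le\frac32$, and both derivatives are 1-Lipschitz and bounded by one. Set $\varphi_j:=h(w_j)$, $P:=\frac1k\sum_jh_0(w_j)$ and $\Omega:=\{\pm1\}^k$.

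Conditions (G1) and (G4) follow from these bounds. By (S1), $\|\mu_\theta\|_*\le\|\theta\|_2/\sqrt k$, and by duality $\|w(x)\|_2\le\sqrt k\|x\|$. Hence $\nabla u_s$ and $\nabla P$ are bounded by one and 1-Lipschitz, which gives (G2).

For (G3), we have $\nabla P-\alpha\nabla u_s=\mu_\theta$, where

$$
\theta_j=h_0'(w_j)-\alpha s_jh'(w_j),\qquad|\theta_j|\le\tfrac32 .
$$

Let $\phi$ be the fraction of indices with $s_jw_j\le1$. Then $\frac14\ge u_s\ge(1-\phi)-\frac32\phi$, so $\phi\ge\frac3{10}$. At each such index,

$$
-s_j\theta_j=1-h'(w_j)+\alpha h'(w_j)\ge\tfrac12 .
$$

Thus $\|\theta\|_1\ge k/8$, and (S2) gives $\|\mu_\theta\|_*\ge c_0$.

Also $\theta_jw_j\ge0$ when $|w_j|\ge2$, and $\theta_jw_j\ge-3$ otherwise. So $\mu_\theta^Tx\ge-3$, and the gap is at least $c_0/2-3/(2\delta')\ge c_1$. ∎

### C.3 Systems in an arbitrary norm

The vectors attaining $\tau$ need not satisfy (S1) with $\rho$ of order $\tau$, because a few sign patterns may have very large norm. We remove such patterns by summing the vectors in random blocks. The argument follows the concentration and net proof of Dvoretzky's theorem and the blocking arguments of the theory of type; see [13].

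**Lemma C.4.** *There is a universal $C_4\ge1$ such that, if $\tau_n^2\ge C_4k$, then there is a $\rho$-system of $k$ vectors with $\rho\ge\tau_{kn}/\tau_n$.*

*Proof.* Let $g_1,\dots,g_{kn}$ attain $\tau_{kn}$. Let $V_1,\dots,V_k$ be independent, each a sum of $n$ independent draws $\pm g_l$ with uniform index and sign. Write

$$
V\theta:=\sum_j\theta_jV_j,\qquad\Psi(\theta):=\mathbb E\|V\theta\|_*,\qquad M:=\tau_{kn}\sqrt n .
$$

Conditioning on the indices and applying Lemma 2.1(1) gives $\Psi(\theta)\le4M\|\theta\|_2$.

Next, $\sum_jV_j=\sum_lZ_lg_l$ for a sign-invariant vector $Z$. Each index is drawn exactly once with probability at least $1/e$, so $\mathbb E|Z_l|\ge1/3$. By (4), $\Psi(1,\dots,1)\ge M\sqrt k/3$. The seminorm $\Psi$ is invariant under permutations and sign changes. Averaging over permutations therefore gives

$$
\Psi(\theta)\ge\frac{M\|\theta\|_1}{3\sqrt k}. \tag{10}
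$$

Let $\epsilon_0:=10^{-3}$. For each Euclidean unit vector $\theta$ and each $j$, the bounded differences inequality gives

$$
\mathbb P\big(\big|\|V\theta\|_*-\Psi(\theta)\big|>\epsilon_0M\big)\le2e^{-\epsilon_0^2\tau_{kn}^2/2},\qquad\mathbb P\big(\|V_j\|_*>2\tau_n\sqrt n\big)\le e^{-\tau_n^2/2}.
$$

Take an $\epsilon_0$-net of the unit sphere with at most $(3/\epsilon_0)^k$ points. Since $\tau_{kn}\ge\tau_n/4$, for large $C_4$ some outcome avoids the first event at every net point and the second for every $j$. Fix such an outcome.

The norm of $V$ as an operator from $\ell_2^k$ is at most $(4+\epsilon_0)M/(1-\epsilon_0)\le5M$. Comparing with the nearest net point then gives

$$
\|V\theta\|_*\ge\Psi(\theta)-10\epsilon_0M\|\theta\|_2\qquad\text{for all }\theta .
$$

If $\|\theta\|_\infty\le2$ and $\|\theta\|_1\ge k/8$, then (10) yields

$$
\|V\theta\|_*\ge\Big(\frac1{24}-\frac1{50}\Big)M\sqrt k\ge\frac{M\sqrt k}{50}.
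$$

So the vectors $V_j/(2\tau_n\sqrt n)$ form a $\rho$-system with $\rho=5\tau_{kn}/(2\tau_n)$. ∎

### C.4 Proof of Theorem 2.2

Let $C_1:=6C_0/c_0$. Every gate below has size at most $d$ and strength at least a universal constant. Hence (2) implies the condition on $\varepsilon$ in Lemma C.1.

**Part 1.** By Lemmas C.1 and C.3, it suffices to find a $\rho$-system of at most $d$ vectors with $\rho^2\ge cd^{a^2/6}$. A single unit vector is a 1-system, so we may assume that $d^{a/2}$ exceeds a large universal constant.

Let $k:=\lceil d^{a/2}\rceil$, and let $n_1$ be the least $n$ with $\tau_n^2\ge16C_4k$. It exists because $\tau_d^2\ge d^a$. The triangle inequality gives $\tau_{n_1}\le\tau_{n_1-1}+1$, so $\tau_{n_1}^2\le Ck$. By Lemma 2.1(2), Lemma C.4 applies to every $n\ge n_1$.

Let $l:=\lceil2/a\rceil\le3/a$. Then $k^ln_1\ge d$, so $\tau_{k^ln_1}^2\ge d^a/16$ and

$$
\prod_{i=0}^{l-1}\frac{\tau^2_{k^{i+1}n_1}}{\tau^2_{k^in_1}}\ge\frac{d^a}{16Ck}\ge c\,d^{a/2}.
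$$

Taking $c\le1$, one of the factors is at least $(cd^{a/2})^{1/l}\ge cd^{a^2/6}$. Lemma C.4 at that scale gives the required system.

**Part 2.** Combine Lemmas C.1 and C.2 with Proposition 2.1.

**Part 3.** Let $p'$ be the conjugate exponent. In both cases the dual space contains $\ell_{p'}^n$ isometrically, as the diagonal matrices in the Schatten case.

If $p\ge2$, the coordinate vectors form a $\rho$-system with $\rho^2=n^{1-2/p}$, because

$$
n^{1/p'-1}\|\theta\|_1\le\|\theta\|_{p'}\le n^{1/p'-1/2}\|\theta\|_2 .
$$

Comparison with the Euclidean or Frobenius norm gives $\tau^2\le n^{1-2/p}$.

If $p\le2$, let $k:=\lfloor\min\{p',\log_2n\}\rfloor$. Index $2^k$ of the coordinates by $s\in\{\pm1\}^k$, and let $v_j$ have entry $2^{-k/p'}s_j$ in coordinate $s$. These are unit vectors. Looking at a coordinate whose signs agree with those of $\theta$ gives

$$
\tfrac12\|\theta\|_1\le\Big\|\sum_j\theta_jv_j\Big\|_{p'}\le\|\theta\|_1 .
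$$

So they form a $\sqrt k$-system, while $\tau^2\le Ck$ by (F3).

In both cases Lemmas C.1 and C.3 and Proposition 2.1 give

$$
c\rho^2\mathcal E\le\mathcal N_\delta(\varepsilon)\le C\tau^2\mathcal E\le C\rho^2\mathcal E . \qquad ∎
$$

## D Proofs in Section 3

### D.1 Proof of Theorem 3.1

Squared dual norms add across blocks. Applying Lemma 2.1(3) in each block gives $\mathbb E\|e\|_*^2\le C\tau^2\sigma^2/b$. The rest of the proof of Proposition 2.1 applies to any compact convex set of diameter $D$.

For the lower bounds, define $Ax:=\sum_i(\delta_i/\delta)x^{(i)}$. By the Cauchy-Schwarz inequality, $\|Ax\|\le\|x\|$. The adjoint of $A$ preserves dual norms, and $A$ maps the product set onto $S_\delta$.

Given an instance $f$ on $S_\delta$, the instance $f(Ax,y,z)$ on the product therefore satisfies the assumptions with the same parameters. Both sets have diameter $2\delta$, so its modified gap at $(x,y)$ equals that of the original instance at $(Ax,y)$. Each query to it can be simulated by one query to $f$. Every lower bound for $S_\delta$ thus holds for the product. ∎
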